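# Size-Independent Accuracy of Continuous-time Distributed Convex Optimization with Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurate the consensus, gradient and projection protocol remains when the network may be arbitrarily large. Convex differentiable costs, whose average has a unique minimizer on a compact convex set, are assigned at random to the nodes of a connected undirected graph. The edge weights are bounded below and the initial states lie in a fixed ball. Let $\rho(\varepsilon)$ be the largest displacement of the minimizer caused by a linear perturbation of slope at most $\varepsilon$. For the gain $\alpha(t)=(1+t)^{-\gamma}$, $0<\gamma<3/4$, the expected average error is at most a constant times $\inf_{0<\varepsilon\le1}\{\rho(\varepsilon)+\alpha(t)\varepsilon^{-3}\}$, whatever the graph and its size. For every fixed list of costs whose gradients at the optimum do not lie in an affine hyperplane, this is the exact order of the supremum over graphs. The order is $\alpha$ at a nondegenerate corner of the constraint set and $\alpha^{1/(3q-2)}$ under growth of exact order $q$. With high probability, the upper bound extends to the worst of the $n$ nodes at the price of a factor $\log^3 n$.

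**Keywords:** Convex Optimization; Set Constraint; Multi-agent System; Network Size; Random Assignment.

## 1. INTRODUCTION

Distributed algorithms are meant for large networks, so it matters which of their guarantees survive as the number of nodes grows. The question is most pressing when the coupling is physical, as between the zones of a building, and cannot be redesigned.

Consensus-based gradient methods were developed in Nedic and Ozdaglar (2009) and, with constraints, in Nedic et al. (2010). Liu et al. (2014) proposed a continuous-time protocol that combines local averaging, a gradient term with vanishing gain, and an attraction toward the constraint set. They proved convergence on each fixed connected graph. Rates for methods of this type are given in Yuan et al. (2016), Liu et al. (2017) and Nedic et al. (2018), and for sharp minima in Chen et al. (2022). These rates involve the inverse spectral gap, and they become void on a ring of growing length. The network-independent rate of Olshevsky (2022) starts after a transient that depends on the gap.

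Several works look beyond the spectral gap. Neglia et al. (2020) explain why a random partition of the data weakens the influence of topology. Takezawa et al. (2026) refine the topology dependence of the stochastic method. The closest result is that of Vogels et al. (2023). For smooth unconstrained problems, they give upper bounds that depend on how the heterogeneity is arranged on the graph and can remain meaningful on infinite graphs. To our knowledge, the exact size-independent accuracy for a given convex problem has not been identified, nor has the effect of a constraint on it.

Our question comes from the two building examples in Liu et al. (2014). The optimum is interior in the first and on the boundary in the second, and their theorem treats both alike. *Does an active constraint help or hurt when the building is very large?* We answer this by finding the order of the error, uniformly over all graphs, when the costs are assigned at random. For the gains and under the nondegeneracy condition stated in the abstract, the upper and lower bounds match problem by problem. Strong convexity, Lipschitz gradients and growth conditions are not assumed. In the two examples the orders are $\alpha^{1/4}$ and $\alpha$, so the constraint helps.

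The formula has a heuristic explanation. The average cost of $k$ consecutive nodes on a ring is tilted by about $\varepsilon=k^{-1/2}$. The optimization problem lets these nodes move by $\rho(\varepsilon)$, while the coupling lets them move by $\alpha\varepsilon k^2=\alpha\varepsilon^{-3}$. This kind of balance goes back to Larkin (1970) and Imry and Ma (1975). Moduli like $\rho$ govern local minimax rates in centralized stochastic optimization; see Zhu et al. (2016) and Duchi and Ruan (2021). The stability of sharp minima under sampling appears in Shapiro and Homem-de-Mello (2000). The scalar corner case is also related to the subcritical divisible sandpile, for which Bou-Rabee et al. (2026) prove moment bounds on general bounded-degree graphs.

We use the following notation. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $s_+=\max\{s,0\}$. For a closed convex set $\mathcal X$, $P_{\mathcal X}(x)$ is the projection of $x$, $|x|_{\mathcal X}$ is its distance to $\mathcal X$, and $N_{\mathcal X}(z)$ is the normal cone at $z$. For a random variable, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We write $f\asymp g$ if $f/g$ is eventually bounded above and below by positive constants.

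## 2. PRELIMINARIES

### 2.1 Graph Theory

Consider a connected undirected graph on $n\ge2$ nodes with weights $a_{i,j}$ and Laplacian $L$. For scalars or vectors $y_1,\dots,y_n$, put
$$Q(y)=\sum_{i<j}a_{i,j}|y_i-y_j|^2 .$$
The next lemma uses the tree ordering of Sekanina (1960).

**Lemma 1.** If all nonzero weights are at least $a$, the nodes can be numbered so that, for every $y$,
$$\sum_{i<n}|y_{i+1}-y_i|^2\le \frac6a\,Q(y).$$

**Proof.** A depth-first tour of a spanning tree crosses each tree edge twice. Record each node of even depth at its first visit and each node of odd depth at its last visit, and number the nodes in the order recorded. A step that leaves a node of odd depth either starts or ends at a recording time. Since the parity of the depth alternates, consecutive records are at most three steps apart. Apply the Cauchy–Schwarz inequality to each of these pieces of the tour. ∎

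### 2.2 Convex Analysis

The following facts are standard. For the second, see Nesterov (2004), Theorem 2.1.5.

**Lemma 2.** (1) Let $\mathcal X$ be closed and convex, $z\in\mathcal X$ and $\nu\in N_{\mathcal X}(z)$. The function $\frac12|x|^2_{\mathcal X}$ is convex with gradient $x-P_{\mathcal X}(x)$, and
$$\langle x-P_{\mathcal X}(x),x-z\rangle\ge|x|_{\mathcal X}^2,\qquad \langle\nu,x-z\rangle\le|\nu|\,|x|_{\mathcal X}.$$

(2) If $\phi$ is convex on $\mathbb R^m$ and $\nabla\phi$ is $(1/R)$-Lipschitz, then
$$\langle\nabla\phi(x),y-x\rangle\le\phi(y)-\phi(x)-\tfrac R2|\nabla\phi(y)-\nabla\phi(x)|^2 .$$

### 2.3 Random Orderings

Let $\zeta_1,\dots,\zeta_n$ be a uniformly random ordering of $n$ numbers in $[-1,1]$ with sum zero. Put $S_i=\zeta_1+\dots+\zeta_i$, so that $S_0=S_n=0$.

**Lemma 3.** (Hoeffding (1963)) For $i\ne j$ and $s>0$,
$$\mathbb P(|S_j-S_i|\ge s)\le2e^{-s^2/(2|j-i|)}.$$
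In particular, $\|S_j-S_i\|_6\le C|j-i|^{1/2}$ with an absolute constant $C$.

**Lemma 4.** For $0<\eta\le1$, let $\Theta_i=\max_{0\le j\le n}(|S_j-S_i|-\eta|j-i|)$. For every ordering and every $y\in\mathbb R^n$,
$$\Big|\sum_i\zeta_iy_i\Big|\le\eta\sum_i|y_i|+\sum_{i<n}\Theta_i|y_{i+1}-y_i|. \tag{1}$$
Moreover, for an absolute constant $C$ and all $h>0$,
$$\mathbb E\Theta_i^2\le C\eta^{-2},\qquad \mathbb P(\max_i\Theta_i>h)\le2n^2e^{-2\eta h}. \tag{2}$$

**Proof.** The sequence $\min_j(S_j+\eta|j-i|)$ is $\eta$-Lipschitz in $i$ and lies in $[S_i-\Theta_i,S_i+\Theta_i]$. Let $\tilde S_i$ be its projection onto the interval with endpoints $\pm\eta\min\{i,n-i\}$. These two intervals intersect, as is seen by taking $j=0$ and $j=n$ in the definition of $\Theta_i$. Hence $|S_i-\tilde S_i|\le\Theta_i$. Also, $\tilde S$ is $\eta$-Lipschitz and vanishes at $0$ and $n$. Write $\zeta_i$ as the increment of $\tilde S$ plus that of $S-\tilde S$. Summing the second contribution by parts gives (1).

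Since $(h+\eta l)^2\ge4h\eta l$, Lemma 3 and a union bound over pairs give the second estimate in (2).

For the first, let $M_k=\max_{|j-i|\le k}|S_j-S_i|$. Each increment in this maximum is a sum over dyadic blocks aligned at $i$, with at most one block of each length. There are at most $2k2^{-s}$ possible blocks of length $2^s$, so
$$\|M_k\|_6\le C\sum_{2^s\le k}(k2^{-s})^{1/6}2^{s/2}\le C\sqrt k .$$
Put $k_s=2^s\eta^{-2}$. Using $(M-b)_+^2\le M^6/b^4$, we obtain
$$\mathbb E\Theta_i^2\le\mathbb EM_{k_0}^2+\sum_{s\ge1}\frac{\mathbb EM_{k_s}^6}{(\eta k_{s-1})^4}\le C\eta^{-2}\sum_{s\ge0}2^{-s}.\qquad∎$$

## 3. PROBLEM STATEMENT

Given a list of costs $F_1,\dots,F_N:\mathbb R^m\to\mathbb R$, consider the problem
$$\min_{x\in\mathcal X}F(x),\qquad F=\frac1N\sum_{j=1}^NF_j .$$
The number of nodes $n\ge2$ is any multiple of $N$. Each cost is given to $n/N$ nodes, and $f_i$ denotes the cost of node $i$. The case $n=N$ allows all local costs to differ. The nodes run the protocol of Liu et al. (2014),
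$$\dot x_i=\sum_{j=1}^na_{i,j}(x_j-x_i)-\alpha(t)\nabla f_i(x_i)+P_{\mathcal X}(x_i)-x_i, \tag{3}$$
with a continuous gain $\alpha:[0,\infty)\to(0,1]$. We shall refer to the following assumptions.

**A1:** $\mathcal X$ is nonempty, compact and convex.

**A2:** Each $F_j$ is convex and differentiable, and $F$ has a unique minimizer $x^*$ on $\mathcal X$.

**A3:** The graph is undirected and connected, and its nonzero weights are at least a fixed $a\in(0,1]$. The costs are assigned to the nodes uniformly at random, once and for all.

**A4:** $\alpha(t)\to0$ and $\int_0^\infty\alpha(t)\,dt=\infty$.

**A5:** The vectors $\nabla F_1(x^*),\dots,\nabla F_N(x^*)$ do not lie in an affine hyperplane.

A5 says that the nodes disagree in every direction. It is used only for lower bounds.

Fix $D>0$ with $D\ge\operatorname{diam}\mathcal X$ and $D\ge\max_j|\nabla F_j(x^*)|$. Write $v_i=x_i-x^*$. The initial states satisfy $|v_i(0)|\le D$ and may depend on the assignment. Let $G\ge1$ bound all $|\nabla F_j|$ on the ball of radius $2D$ about $x^*$.

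The right side of (3) is continuous and is the negative gradient of a convex function, so local solutions exist and are unique forward in time. At a node where $|v_i|$ is largest, monotonicity of $\nabla f_i$ gives
$$\tfrac12\tfrac{d}{dt}|v_i|^2\le\alpha D|v_i|+D|v_i|-|v_i|^2 .$$
Hence solutions are global and $|v_i(t)|\le2D$ for all $i$ and $t$.

Define the average error and the *size-independent accuracy* by
$$\Delta(t)=\frac1n\sum_{i=1}^n|x_i(t)-x^*|,\qquad \mathcal M(t)=\sup\mathbb E\Delta(s).$$
The supremum is over all $s\ge t$, all $n$, all graphs satisfying A3 and all admissible initial states. We shall compare $\mathcal M$ with two functions that involve no network:
$$\rho(\varepsilon)=\max\Big\{|z-x^*|:\ z\in\arg\min_{\mathcal X}\big(F-\langle p,\cdot\rangle\big),\ |p|\le\varepsilon\Big\},$$
$$r(\alpha)=\inf_{0<\varepsilon\le1}\big\{\rho(\varepsilon)+\alpha\varepsilon^{-3}\big\}.$$
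Both are nondecreasing, $\rho\le D$, and $\alpha\le r(\alpha)\le D+\alpha$. By compactness and the uniqueness of $x^*$, $\rho(\varepsilon)\to0$ as $\varepsilon\to0$.

Some condition on the assignment is necessary for a bound independent of $n$. Take $\mathcal X=[-1,1]$, put the costs $(x-1)^2$ and $(x+1)^2$ on opposite halves of a ring with unit weights, and start each node at its own minimizer. Then $\Delta(t)\to1$ as $n\to\infty$ for every fixed $t$.

## 4. CONVERGENCE ANALYSIS

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,a,D,G$.

**Theorem 5.** Suppose A1–A3 hold.

1. Under A4, $\mathcal M(t)\to0$.
2. If $\alpha(t)=(1+t)^{-\gamma}$ with $0<\gamma<3/4$, then $\mathcal M(t)\le C_\gamma\, r(\alpha(t))$ for all $t\ge0$, where $C_\gamma$ depends only on $m,a,D,G,\gamma$.
3. For the gains in part 2, if A5 also holds, then
$$\mathcal M(t)\asymp r(\alpha(t)).$$
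The lower bound is attained on rings, from any admissible initial states. Its constant may depend on the costs and on $\mathcal X$.

**Corollary 6.** Suppose A1–A3 and A5 hold, and let $\alpha(t)=(1+t)^{-\gamma}$ with $0<\gamma<3/4$.

1. $\mathcal M(t)=O(\alpha(t))$ if and only if $-\nabla F(x^*)$ is an interior point of $N_{\mathcal X}(x^*)$. In that case $\mathcal M(t)\asymp\alpha(t)$, and this holds for all $0<\gamma<1$.
2. If $q>1$ and $\min\{F(x)-F(x^*):x\in\mathcal X,\ |x-x^*|=s\}\asymp s^q$ as $s\to0$, then $\mathcal M(t)\asymp\alpha(t)^{1/(3q-2)}$.

**Theorem 7.** Suppose A1–A3 hold. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and put $\Lambda=\log(2n/\delta)$. With probability at least $1-\delta$, for all gains, all admissible initial states and all $s\le t$,
$$\max_i|x_i(t)-x^*|\le C\Big(\rho(\varepsilon)+\frac{\Lambda^3}{\varepsilon^3}\max_{[s,t]}\alpha\Big)+\Big(2D-\frac{\varepsilon}{4\sqrt m}\int_s^t\alpha\Big)_+ .$$

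Theorem 5 is proved in three steps: supporting planes, upper bound and lower bound. The other two statements are proved afterwards.

### 4.1 Supporting planes

Let $|p|\le1$ and let $z$ minimize $F-\langle p,\cdot\rangle$ on $\mathcal X$. Put
$$\nu=p-\nabla F(z),\qquad \xi_i=\nabla f_i(z)-\nabla F(z). \tag{4}$$
Then $\nu\in N_{\mathcal X}(z)$, $|\nu|\le2G$, $|\xi_i|\le2G$, $\sum_i\xi_i=0$ and $\nabla f_i(z)+\nu=p+\xi_i$. Define
$$h_i(x)=f_i(x)-f_i(x^*)+\frac{|x|^2_{\mathcal X}}{4\alpha}.$$
The next lemma bounds $h_i$ from below by using only $2m$ tilted problems. This is why no uniform law of large numbers for the gradients is needed.

**Lemma 8.** Fix $\varepsilon\in(0,1]$, and write $\rho=\rho(\varepsilon)$ and $K=2m^2$. There are numbers $\zeta_{i,k}\in[-1,1]$ and nonrandom functions $\varphi_k$, $0\le k\le K$, such that for all $\alpha>0$ and $x=x^*+v$,
$$h_i(x)\ge\frac{\varepsilon|v|}{\sqrt m}+\sum_{k=0}^K\zeta_{i,k}\varphi_k(v)-2m\varepsilon\rho-4G^2\alpha. \tag{5}$$
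Each $\zeta_{i,k}$ is determined by the cost at node $i$, and $\sum_i\zeta_{i,k}=0$. The function $\varphi_0$ is the constant $8mG\rho$. For $k\ge1$, $\varphi_k$ is $C$-Lipschitz and $|\varphi_k(v)|\le2G|v|$.

**Proof.** Let $u$ range over the $2m$ signed coordinate vectors. Let $z_u,\nu_u,\xi_{i,u}$ be as in (4) for $p=\varepsilon u$, and set
$$b_{i,u}=f_i(x^*)-f_i(z_u)-\langle\nabla f_i(z_u)+\nu_u,\,x^*-z_u\rangle .$$
Then $0\le b_{i,u}\le4G\rho$. Its average over $i$ is
$$F(x^*)-F(z_u)+\varepsilon\langle u,z_u-x^*\rangle\le\varepsilon\rho .$$
By Lemma 2,
$$\langle\nu_u,x-z_u\rangle\le2G|x|_{\mathcal X}\le\frac{|x|_{\mathcal X}^2}{4\alpha}+4G^2\alpha .$$
Together with the gradient inequality for $f_i$ at $z_u$, this gives
$$h_i(x)\ge\langle\varepsilon u+\xi_{i,u},v\rangle-b_{i,u}-4G^2\alpha. \tag{6}$$

For $v\neq0$, average (6) over $u$ with the weights $\chi_u(v)=\langle u,v\rangle_+^2/|v|^2$, which sum to one. The power mean inequality gives $\sum_u\chi_u(v)\langle u,v\rangle\ge|v|/\sqrt m$. The map $v\mapsto\chi_u(v)v$ is positively homogeneous of degree one and continuously differentiable away from zero, so it extends to a Lipschitz map. For $k\ge1$, let $\varphi_k$ run through the coordinates of the maps $2G\chi_u(v)v$, and let $\zeta_{i,k}$ be the matching coordinates of $\xi_{i,u}/(2G)$.

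Finally, $\sum_u\chi_ub_{i,u}\le b_i:=\sum_ub_{i,u}$, and the average $\bar b$ of the $b_i$ is at most $2m\varepsilon\rho$. Take $\zeta_{i,0}=(\bar b-b_i)/(8mG\rho)$, or zero if $\rho=0$. This proves (5) for $v\ne0$, and for $v=0$ by continuity. ∎

### 4.2 Upper bound

Number the nodes as in Lemma 1. This numbering depends only on the graph, so the costs appear in uniformly random order. Put
$$\Psi=\frac1{2n}\Big(Q(x)+\sum_i|x_i|^2_{\mathcal X}\Big),\qquad V=\frac1{2n}\sum_i|v_i|^2,$$
$$J=\frac\Psi\alpha+\frac1n\sum_if_i(x_i)-F(x^*).$$
Then
$$J-\frac{\Psi}{2\alpha}=\frac{Q(x)}{4n\alpha}+\frac1n\sum_ih_i(x_i).$$
Insert (5). The term $k=0$ sums to zero. For each $k\ge1$, apply (1) with $y_i=\varphi_k(v_i)$ and $\eta=\varepsilon/(4GK\sqrt m)$, and call the resulting coefficients $\Theta_{i,k}$. Young's inequality and Lemma 1 give
$$\Big|\sum_{k\ge1}\sum_i\zeta_{i,k}\varphi_k(v_i)\Big|\le\frac{\varepsilon}{2\sqrt m}\sum_i|v_i|+\frac{Q(x)}{4\alpha}+C\alpha\sum_{k\ge1}\sum_{i<n}\Theta_{i,k}^2 .$$
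This holds for all states, so their dependence on the assignment causes no difficulty. Taking expectations and using (2), we get, with $c_0=1/(2\sqrt m)$,
$$\mathbb EJ\ge\frac{\mathbb E\Psi}{2\alpha}+c_0\varepsilon\,\mathbb E\Delta-C_1\big(\varepsilon\rho(\varepsilon)+\alpha\varepsilon^{-2}\big). \tag{7}$$

The protocol reads $\dot x=-n\alpha\nabla_xJ$. The function $J$ is convex in $x$ and vanishes when all $x_i=x^*$. Hence
$$\dot V\le-\alpha J. \tag{8}$$
Since $V\le D\Delta$, (7) and (8) yield
$$\frac{d}{dt}\mathbb EV\le-\alpha\varepsilon\Big(\frac{c_0}{D}\mathbb EV-C_1\big(\rho(\varepsilon)+\alpha\varepsilon^{-3}\big)\Big). \tag{9}$$
Under A4, (9) bounds $\mathbb EV$ by a function of time that is independent of the network and has upper limit at most $C\rho(\varepsilon)$. As $\mathbb E\Delta\le\sqrt{2\mathbb EV}$ and $\varepsilon$ is arbitrary, part 1 of Theorem 5 follows.

For part 2 we must avoid this square root, and we do so by returning to $J$. Let $\alpha=(1+t)^{-\gamma}$ with $0<\gamma<1$. Fix $t$ and work on $[t/2,t]$, where $\alpha(t)\le\alpha\le2\alpha(t)$. Set
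$$H=\int_{t/2}^t\alpha,\qquad Z=C_1\big(\varepsilon\rho(\varepsilon)+2\alpha(t)\varepsilon^{-2}\big),\qquad\tilde J=\mathbb EJ+Z .$$
By (7), $\tilde J\ge\mathbb E\Psi/(2\alpha)+c_0\varepsilon\mathbb E\Delta$ on this interval. The gradient structure gives $\dot J\le|\dot\alpha|\Psi/\alpha^2$, so $\dot{\tilde J}\le2|\dot\alpha|\tilde J/\alpha$. Thus $\alpha^2\tilde J$ is nonincreasing, and $\tilde J(t)\le4\tilde J(s)$ for all $s\in[t/2,t]$.

Choose $t'$ with $\int_{t'}^t\alpha=H/2$. Integrating (9) over $[t/2,t']$ and (8) over $[t',t]$ gives
$$\mathbb EV(t')\le C\big(e^{-c\varepsilon H}+Z/\varepsilon\big),\qquad \frac H8\tilde J(t)\le\mathbb EV(t')+\frac H2Z .$$
If $\varepsilon H\ge1$, it follows that
$$\mathbb E\Delta(t)\le C\Big(\rho(\varepsilon)+\alpha(t)\varepsilon^{-3}+e^{-c\varepsilon t\alpha(t)}\Big). \tag{10}$$
If $\varepsilon H<1$, (10) holds because $\Delta\le2D$.

Now choose $\varepsilon$ with $\rho(\varepsilon)+\alpha(t)\varepsilon^{-3}\le2r(\alpha(t))$. The right side is at most $2(D+1)$, so $\varepsilon\ge c\alpha(t)^{1/3}$. For $\gamma<3/4$, the last term of (10) is therefore at most
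$$\exp\big(-ct(1+t)^{-4\gamma/3}\big)\le C_\gamma\alpha(t)\le C_\gamma r(\alpha(t)).$$
Since $r(\alpha(t))$ is nonincreasing in $t$, part 2 is proved.

### 4.3 Lower bound

In this subsection the constants may depend on the costs and on $\mathcal X$. The graphs are rings with unit weights and $n\ge3$ nodes, numbered cyclically. Fix a large $t$. For the ring under consideration and any admissible initial states, let $M=\sup_{s\ge t}\mathbb E\Delta(s)$, so that $M\le\mathcal M(t)$.

*A bound of order $\alpha$.* By A5, $\mu=\frac1N\sum_j|\nabla F_j(x^*)|>0$. The gradients are continuous, so for $|x-x^*|\le2D$,
$$|\nabla F_j(x)-\nabla F_j(x^*)|\le\mu/2+C|x-x^*| .$$
Integrate (3) over $[t,t+1]$ and isolate $\nabla f_i(x^*)\int\alpha$. Take norms, average over $i$, and use $|x_i|_{\mathcal X}\le|v_i|$. This gives $\frac\mu2\int_t^{t+1}\alpha\le CM$. Hence, for every $0<\gamma<1$,
$$M\ge c\,\alpha(t). \tag{11}$$

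*A bound of order $\alpha\varepsilon^{-3}$.* We claim that there are constants $\varepsilon_0\in(0,1]$ and $B$ such that, if
$$\varepsilon\le\varepsilon_0\quad\text{and}\quad\rho(\varepsilon)\ge B\alpha(t)\varepsilon^{-3}, \tag{12}$$
then $M\ge c\,\alpha(t)\varepsilon^{-3}$ on a ring of suitable size.

Choose $p$ and $z$ attaining $R=\rho(\varepsilon)=|z-x^*|$. Put $u=(z-x^*)/R$, and let $\nu,\xi_i$ be as in (4). If $\varepsilon_0$ is small, then $z$ is close to $x^*$, and A5 gives $\frac1n\sum_i\langle\xi_i,u\rangle^2\ge\sigma^2$ for a constant $\sigma>0$. Define
$$w_i=\cos\frac{2\pi i}n,\qquad\omega=\frac1n\sum_iw_i\xi_i .$$
Since $\sum w_i=0$ and $\sum w_i^2=n/2$, we have $\mathbb E\langle\omega,u\rangle^2\ge\sigma^2/(2n)$. The sequence $w$ has total variation at most $4$. Summation by parts and Lemma 3 therefore give
$$\Big\|\sum_{i\le k}w_i\xi_i\Big\|_4\le C\sqrt n,\qquad k\le n. \tag{13}$$
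By Hölder's inequality in the form $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$, there is a constant $c_1>0$ with
$$\mathbb E|\langle\omega,u\rangle|\ge c_1\sqrt{2/n}. \tag{14}$$

Choose $\tau\in\{-1,1\}$, depending on the assignment, so that $\tau\langle\omega,u\rangle\le0$. Set $\theta_i=2+\tau w_i$. Then
$$1\le\theta_i\le3,\qquad\frac1n\sum_i\theta_i=2,\qquad|(L\theta)_i|\le\frac{40}{n^2},\qquad\frac1n\sum_i\theta_i\xi_i=\tau\omega .$$

We test the dynamics with $\phi(x)=(|x-z|^2+R^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its gradient is $(1/R)$-Lipschitz. Write $\phi_i=\phi(x_i)$ and $g_i=\nabla\phi(x_i)=(x_i-z)/\phi_i$. By monotonicity of $\nabla f_i$ and Lemma 2(1),
$$\begin{aligned}\langle x_i-z,\ \alpha\nabla f_i(x_i)+x_i-P_{\mathcal X}(x_i)\rangle&\ge\alpha\langle\nabla f_i(z),x_i-z\rangle+|x_i|^2_{\mathcal X}\\&\ge\alpha\langle p+\xi_i,x_i-z\rangle-G^2\alpha^2 .\end{aligned}$$
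Dividing by $\phi_i\ge R$ and applying Lemma 2(2) to the coupling term, we obtain
$$\dot\phi_i\le-(L\phi)_i-\frac R2\sum_{j=i\pm1}|g_j-g_i|^2-\alpha\langle p+\xi_i,g_i\rangle+\frac{G^2\alpha^2}R .$$
Let $Y=\frac1n\sum_i\theta_i(\phi_i-\phi(x^*))$. Then $|Y|\le3\Delta$ and
$$\dot Y\le\frac{40\Delta}{n^2}-\frac Rn\sum_i|g_{i+1}-g_i|^2-\frac\alpha n\sum_i\theta_i\langle\xi_i,g_i\rangle+2\alpha\varepsilon+\frac{2G^2\alpha^2}R. \tag{15}$$

To treat the third term, put $\bar g=\frac1n\sum_ig_i$ and $T_k=\sum_{i\le k}(\theta_i\xi_i-\tau\omega)$. We have $T_n=0$, and $\mathbb E|T_k|^2\le Cn$ by Lemma 3 and (13). Summation by parts gives
$$\frac1n\sum_i\theta_i\langle\xi_i,g_i\rangle=\langle\tau\omega,\bar g\rangle+\frac1n\sum_{k<n}\langle T_k,g_k-g_{k+1}\rangle .$$
By Young's inequality, the contribution of the last sum to (15) is absorbed by the negative quadratic term. The remainder has expectation at most $C\alpha^2n/R$. Next, $\nabla\phi(x^*)=-u/\sqrt2$ and
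$$|\bar g-\nabla\phi(x^*)|\le\min\{2,\Delta/R\}\le\sqrt{2\Delta/R}.$$
By (13), (14) and the Cauchy–Schwarz inequality, from time $t$ on,
$$\mathbb E\langle\tau\omega,\bar g\rangle\ge n^{-1/2}\big(c_1-C\sqrt{M/R}\big).$$
Consequently,
$$\frac{d}{ds}\mathbb EY(s)\le\frac{40M}{n^2}-\frac{\alpha(s)}{\sqrt n}\Big[c_1-2\varepsilon\sqrt n-C_2\frac{\alpha(t)n^{3/2}}R-C_2\sqrt{\frac MR}\Big],\quad s\ge t. \tag{16}$$

After decreasing $\varepsilon_0$, we can choose a multiple $n\ge3$ of $N$ with $c_1/16\le\varepsilon\sqrt n\le c_1/8$. The first subtracted term in the bracket is then at most $c_1/4$. By (12), so is the second, once $B$ is large. If the third exceeds $c_1/4$, then $M\ge cR\ge c\,\alpha(t)\varepsilon^{-3}$, as claimed.

Otherwise the bracket is at least $c_1/4$. By (12) and $R\le D$, we have $n^2\le C\alpha(t)^{-4/3}$, which is at most $t$ for large $t$ because $\gamma<3/4$. So $\alpha\ge\alpha(t)/2$ on $[t,t+n^2]$. Integrating (16) over this interval gives
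$$-6M\le40M-\frac{c_1}8\alpha(t)n^{3/2},$$
which proves the claim.

*Conclusion.* If no $\varepsilon$ satisfies (12), then $r(\alpha(t))\le(B+1)\varepsilon_0^{-3}\alpha(t)$, and (11) suffices. Otherwise the solutions of (12) are bounded away from zero, so we can choose a solution $\varepsilon$ for which $\varepsilon/2$ is not one. Then
$$r(\alpha(t))\le\rho(\varepsilon/2)+8\alpha(t)\varepsilon^{-3}\le8(B+1)\alpha(t)\varepsilon^{-3}\le CM .$$
This completes the proof of Theorem 5. ∎

*Remark 9.* The threshold $3/4$ cannot be raised. Take $\mathcal X=[-1,1]$, the two costs $|x|^q/q\pm x$ with $q>2$, and two nodes starting at $1/2$. As the edge weight tends to infinity, the states tend to the solution of $\dot x=-\alpha x^{q-1}$. For $\gamma<1$ this gives $\mathcal M(t)\ge ct^{-(1-\gamma)/(q-2)}$ for large $t$. On the other hand, $\rho(\varepsilon)=\varepsilon^{1/(q-1)}$ and $r(\alpha(t))\asymp t^{-\gamma/(3q-2)}$. If $3/4<\gamma<1$ and $q$ is large, the ratio $\mathcal M(t)/r(\alpha(t))$ is unbounded.

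### 4.4 Effect of the constraint set

We now prove Corollary 6. If $r(\alpha)=O(\alpha)$, the near-minimizers $\varepsilon$ in the definition of $r$ stay away from zero as $\alpha\to0$. This forces $\rho(\varepsilon)=0$ for some $\varepsilon>0$. Then $p-\nabla F(x^*)\in N_{\mathcal X}(x^*)$ for all $|p|\le\varepsilon$, which is the interior condition.

Conversely, suppose that the ball of radius $2\varepsilon$ about $-\nabla F(x^*)$ lies in $N_{\mathcal X}(x^*)$. Then $F(x)-F(x^*)\ge2\varepsilon|x-x^*|$ on $\mathcal X$, so $\rho(\varepsilon)=0$. Now (10) with this fixed $\varepsilon$, together with (11), gives $\mathcal M\asymp\alpha$ for all $0<\gamma<1$.

For part 2, the constants may also depend on those in the growth assumption. A tilted minimizer satisfies $F(z)-F(x^*)\le\varepsilon|z-x^*|$, so $\rho(\varepsilon)\le C\varepsilon^{1/(q-1)}$ for small $\varepsilon$. For the reverse bound, take $x\in\mathcal X$ with $|x-x^*|=s$ and $F(x)-F(x^*)\le Cs^q$, and let $p=\varepsilon(x-x^*)/s$. The corresponding minimizer satisfies
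$$\varepsilon|z-x^*|\ge\langle p,z-x^*\rangle-F(z)+F(x^*)\ge\varepsilon s-Cs^q .$$
Choosing $s^{q-1}=\varepsilon/(2C)$ shows that $\rho(\varepsilon)\asymp\varepsilon^{1/(q-1)}$. Hence $r(\alpha)\asymp\alpha^{1/(3q-2)}$. ∎

The constraint alone can produce all these exponents. Fix linear costs on $\mathbb R^m$, $m\ge2$, that satisfy A5 and whose average is the first coordinate. Let $\mathcal X$ be the unit ball of the $\ell^q$ norm. Part 1 applies for $q=1$ and part 2 for $1<q<\infty$, so $\mathcal M\asymp\alpha^{1/(3q-2)}$ in every case.

### 4.5 Worst node

We finally prove Theorem 7. Number the nodes as in Lemma 1, and use the notation of Lemma 8. With a large constant $C_3$ to be chosen, set
$$\ell=C_3\Lambda^2\varepsilon^{-3}\max_{[s,t]}\alpha,\qquad\beta=32m^{3/2}\rho+2\ell,$$
$$\psi(v)=(|v|^2+\beta^2)^{1/2},\qquad\Phi=e^{\psi/\ell},\qquad U=\sum_i\Phi(v_i),$$
$$\mathcal D=\sum_{i<j}a_{i,j}\langle\nabla\Phi(v_i)-\nabla\Phi(v_j),v_i-v_j\rangle .$$
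We have $\nabla\Phi=\Phi v/(\ell\psi)$. Convexity and Lemma 2(1) give
$$\langle v_i,\ \alpha\nabla f_i(x_i)+x_i-P_{\mathcal X}(x_i)\rangle\ge\alpha h_i(x_i).$$
For large $C_3$, $(2m\varepsilon\rho+4G^2\alpha)/\beta\le\varepsilon/(8\sqrt m)$. Writing $\kappa_k=\varphi_k/\psi$ and using (5), we get on $[s,t]$
$$\dot U\le-\mathcal D-\frac\alpha\ell\sum_i\Phi(v_i)\Big[\frac\varepsilon{\sqrt m}\Big(\frac{|v_i|}{\psi(v_i)}-\frac18\Big)+\sum_{k=0}^K\zeta_{i,k}\kappa_k(v_i)\Big]. \tag{17}$$

Each $\kappa_k$ is bounded by $C$ and has local Lipschitz constant at most $C/\psi$, with $C$ independent of $C_3$. Since $\psi\ge2\ell$, direct differentiation gives
$$\langle y,\nabla^2\Phi(v)y\rangle\ge\Phi\Big(\frac{|y|^2}{\psi^2}+\frac{\langle v,y\rangle^2}{2\ell^2\psi^2}\Big).$$
Up to a constant, the right side dominates the squared derivatives of $W=\sqrt\Phi$ and of $W\kappa_k$ in the direction $y$. Integrate along the segment from $v_i$ to $v_j$ and apply the Cauchy–Schwarz inequality. For the values of these functions at the nodes, this yields
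$$Q(W)+Q(W\kappa_k)\le C\mathcal D .$$
Put $y_i=\Phi(v_i)\kappa_k(v_i)=W(v_i)\cdot(W\kappa_k)(v_i)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\sum_{i<n}|y_{i+1}-y_i|\le C\sqrt{U\mathcal D}.$$

Apply Lemma 4 to each of the $K+1$ sequences $\zeta_{\cdot,k}$, with $\eta=c\varepsilon$ and $c$ small. By (2), all coefficients $\Theta_{i,k}$ are at most $C\Lambda/\varepsilon$ with probability at least $1-\delta$. This event depends only on the assignment. On it,
$$\Big|\sum_{i,k}\zeta_{i,k}\Phi(v_i)\kappa_k(v_i)\Big|\le\frac{\varepsilon U}{16\sqrt m}+\frac{C\Lambda}\varepsilon\sqrt{U\mathcal D}\le\frac{\varepsilon U}{8\sqrt m}+\frac{C\Lambda^2}{\varepsilon^3}\mathcal D .$$
For large $C_3$, the last term multiplied by $\alpha/\ell$ is at most $\mathcal D$. At each node, either $|v_i|/\psi(v_i)\ge1/2$ or $\Phi(v_i)\le e^{2\beta/\ell}$. Hence (17) gives
$$\dot U\le-\frac{\alpha\varepsilon}{4\ell\sqrt m}\big(U-2ne^{2\beta/\ell}\big).$$
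Since $U(s)\le ne^{(2D+\beta)/\ell}$, integration yields
$$\max_i|v_i(t)|\le\ell\log U(t)\le\ell\log(3n)+2\beta+\Big(2D-\frac\varepsilon{4\sqrt m}\int_s^t\alpha\Big)_+ .$$
This is the assertion of Theorem 7. ∎

## 5. APPLICATION TO BUILDING TEMPERATURE REGULATION

In the model of Liu et al. (2014), the controlled zone temperatures obey (3). Adjacent zones are coupled with weight $0.02$, the constraint set is $[23,28]$ in degrees Celsius, and the costs are $F_j(T)=(T-T_{j,0})^2$. We let the building have any connected layout, with its zones divided equally and at random among the four set-points. A5 holds because the set-points differ.

For the set-points $25,\ 25.5,\ 26,\ 26.5$, the optimum $25.75$ is interior and $\rho(\varepsilon)=\varepsilon/2$ for $\varepsilon\le1$. By Theorem 5,
$$\mathcal M(t)\asymp t^{-\gamma/4},\qquad0<\gamma<3/4 .$$

For the set-points $26,\ 27,\ 32,\ 33$, the optimum is the bound $28$ and $F'(28)=-3$. Thus $\rho(1)=0$, and Corollary 6 gives
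$$\mathcal M(t)\asymp t^{-\gamma},\qquad0<\gamma<1 .$$
This range includes the exponent $0.8$ used in that paper. By Theorem 7, with probability at least $1-\delta$, every zone stays within $Ct^{-\gamma}\log^3(2n/\delta)$ of the optimum after a time that does not depend on the building.

In the second case the preferences are much further apart, and half of the zones pull away from the bound. Even so, the exponent of the size-independent rate is four times that of the first case.

## 6. CONCLUSION

With randomly assigned costs, the protocol (3) converges in mean uniformly over all connected undirected networks whose weights are bounded below. For power gains with exponent below $3/4$ and nondegenerate local gradients, the exact order of the error is determined by the sensitivity of the constrained optimum to linear perturbations. The error is of the order of the gain precisely when the negative gradient is interior to the normal cone. We have not determined the best power of $\log n$ for the worst node. Exact orders for narrower families of graphs, such as planar grids, and for nodes with different constraint sets also remain to be found.
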